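# A short convergence proof for the bundle filter method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for the bundle filter method of Fletcher and Leyffer, which treats nonsmooth convex problems on a bounded polyhedron. The key observation is that their acceptance and null step rules never reduce the trust-region radius. As in the original proof, cuts must eventually be kept during an infinite run of null steps, and an example shows that this cannot be omitted. The accumulation points of an explicit subsequence turn out to be global minimizers, not merely Fritz-John points, without any constraint qualification.

**Keywords:** Nonsmooth convex optimization, bundle method, filter method, global convergence.

## 1 Introduction

The subject of this paper is the method proposed by Fletcher and Leyffer [3] for the problem

$$
(P)\quad\left\{\begin{array}{ll}\underset{x}{\text{minimize}} & f(x)\\ \text{subject to} & c(x)\le 0,\quad x\in X.\end{array}\right.
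$$

We work under their three assumptions.

**A1** $X\subset\mathbb R^n$ is a nonempty bounded polyhedron.

**A2** $f,c:\mathbb R^n\to\mathbb R$ are convex, and hence locally Lipschitz.

**A3** At any point of $X$, the values of $f$ and $c$ and one subgradient of each are available.

The method minimizes a cutting plane model within a trust region and judges the resulting point by a filter. The main result about it, [3, Theorem 4.6], says that it detects infeasibility, or stops at a solution, or generates an infinite subsequence of serious steps or of null steps whose accumulation points are nonsmooth Fritz-John (NSFJ) points.

The proof in [3] is adapted from the theory of smooth filter methods [4], and most of it deals with a radius that may become small. It uses a rescaled linear program on a tangent cone, descent directions that are uniform over $\epsilon$-subdifferentials, separate estimates for nearly active and other cuts, and an interval of radii on which the subproblem is consistent. Feasibility of limit points and convergence of the cutting plane method are quoted from elsewhere.

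We show that the radius is never reduced, so that all of these constructions can be dropped. Near a feasible limit point, the trust regions contain a fixed ball, and every feasible point of that ball bounds the subproblem value from above. If the predicted reductions vanish, the limit is therefore a local minimizer, and by convexity a global one. The two quoted results are replaced by direct arguments of a few lines each.

Three points in the statement of [3, Theorem 4.6] need care.

1. The NSFJ condition must be taken relative to $X$ (Section 2).
2. The algorithm in [3] permits deletion of inactive cuts after null steps, whereas the proofs of Lemmas 4.4 and 4.5 there keep these cuts. We make this explicit as assumption **A4**. Without it the theorem is false (Remark 4.7).
3. The theorem might also be read as a claim about *every* accumulation point of the serious steps. We prove this when certain cuts are kept, in particular when none is deleted (Corollary 4.6). With unrestricted deletion at serious steps it is false (Remark 4.8).

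We know of no later proof for this algorithm. Karas, Ribeiro, Sagastizábal and Solodov [7] analyse a different bundle-filter method, based on proximal subproblems. Trust-region bundle methods with linear subproblems, but without a nonlinear constraint, are treated by Linderoth and Wright [9] and by Liu, Eberhard and Luo [10]. Both relate the predicted reduction to the optimality gap through convexity, as we do.

Several ingredients are not new. The inequality behind our Lemma 4.1 occurs in [3, Lemma 4.1], where it is used only at feasible points and for small radii. Lemma 4.3 is the feasibility property of the slanting filter of Chin and Fletcher [2]; see also [6]. Lemma 4.4 is the compactness argument of Cheney and Goldstein [1] and Kelley [8]. The choice of subsequence in Theorem 4.5 is customary for filter methods [2, 5].

Section 2 recalls the NSFJ condition, Section 3 states the method, and Section 4 contains the proof.

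## 2 Nonsmooth Fritz-John points

A point $x$ is *feasible* if $x\in X$ and $c(x)\le0$. A feasible point is an *NSFJ point* if there is no direction $s$ such that $x+\alpha s\in X$ for small $\alpha>0$ and

$$
s^Tg<0\quad\forall g\in\partial f(x),\qquad\qquad s^Ta<0\quad\forall a\in\partial c(x)\ \text{ if } c(x)=0 .
$$

In the interior of $X$ this is the definition in [3]. The requirement $x+\alpha s\in X$ is not written there, but it is needed on the boundary. Otherwise the problem with $f(x)=x$, $c\equiv-1$ and $X=[0,1]$ would have no NSFJ point.

**Lemma 2.1** *Every solution of (P) is an NSFJ point.*

**Proof.** The derivative of a finite convex function $\varphi$ at $x$ in the direction $s$ is $\max\{s^Tg: g\in\partial\varphi(x)\}$ [12, Theorem 23.4]. So if $s$ is a direction as above, then $x+\alpha s$ is feasible and $f(x+\alpha s)<f(x)$ for small $\alpha>0$. □

It is therefore enough to prove that the accumulation points in question solve (P).

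## 3 The bundle-filter method

The method has parameters $0<\gamma<\beta<1$, $\delta>0$, $\rho_0>0$ and $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2\le1$. We write $h(x)=\max\{0,c(x)\}$. The current point $x^{(k)}$ is called the *centre*, and $f^{(k)}=f(x^{(k)})$, $h^{(k)}=h(x^{(k)})$.

### 3.1 The bundle

A *cut* of $\varphi\in\{f,c\}$ at $w\in X$ is a function $\ell(z)=\varphi(w)+g^T(z-w)$ with $g\in\partial\varphi(w)$. The bundles $\mathcal B_f$ and $\mathcal B_c$ are finite sets of cuts of $f$ and $c$, and they always include the cuts at the centre. For a centre $x$ and a radius $\rho$, the subproblem is

$$
LP(x,\rho)\quad\left\{\begin{array}{lll}\underset{\eta,z}{\text{minimize}} & \eta\\ \text{subject to} & \eta\ge \ell(z) & \forall \ell\in\mathcal B_f\\ & 0\ge \ell(z) & \forall \ell\in\mathcal B_c\\ & z\in X,\quad \|z-x\|\le\rho .\end{array}\right.
$$

This is a linear program for the maximum norm, which we use in the examples. The proof works for any norm. A solution $(\eta,z)$ has predicted and actual reductions

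$$
\Delta l=f(x)-\eta,\qquad \Delta f=f(x)-f(z).
$$

Cuts lie below their functions. Hence, whatever the bundles contain,

$$
y \text{ feasible},\ \ \|y-x\|\le\rho\quad\Longrightarrow\quad LP(x,\rho)\text{ is consistent and } \eta\le f(y). \tag{3.1}
$$

### 3.2 The filter

The filter $\mathcal F$ is a finite set of pairs $(\hat h,\hat f)$ with $\hat h>0$. Initially it may be empty or hold an upper bound $(u,-\infty)$. A point $z$ is *acceptable* if

$$
h(z)\le\beta\hat h\quad\text{or}\quad f(z)\le\hat f-\gamma h(z)\qquad\text{for each }(\hat h,\hat f)\in\mathcal F. \tag{3.2}
$$

Let $\tau>0$ be the least $\hat h$ in the filter, with $\tau=\infty$ if the filter is empty. Then

$$
h(z)\le\beta\tau\quad\Longrightarrow\quad z\text{ is acceptable}. \tag{3.3}
$$

Removing dominated pairs changes neither (3.2) nor $\tau$, so we may suppose that no pair is ever removed.

A trial point $z$ gives a *serious step* if it is acceptable and

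$$
\Delta l<\delta h^{(k)}\quad\text{or}\quad\Delta f\ge\sigma_1\Delta l . \tag{3.4}
$$

### 3.3 Null steps

A trial point that does not give a serious step gives a *null step* if

$$
f(z)\ge\eta+\sigma_2\Delta l\quad\text{or}\quad c(z)\ge\beta\tau . \tag{3.5}
$$

Tests (3.2), (3.4) and (3.5) are, respectively, conditions (3.3), (3.6) and (3.7)–(3.8) of [3].

### 3.4 The algorithm

Iteration $k$ starts from $x^{(k)}\in X$ with any radius $\rho\ge\rho_0$, and ends when $x^{(k+1)}$ has been found.

1. If $LP(x^{(k)},\rho)$ is inconsistent, add $(h^{(k)},f^{(k)})$ to the filter and obtain $x^{(k+1)}$ from the restoration phase. Otherwise let $(\eta,z)$ be any solution. The algorithm may stop if $h^{(k)}=\Delta l=0$, as happens when $z=x^{(k)}$.
2. If $z$ gives a serious step, set $x^{(k+1)}=z$ and add the cuts at $z$ to the bundles. If moreover $\Delta l<\delta h^{(k)}$, add $(h^{(k)},f^{(k)})$ to the filter.
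3. If $z$ gives a null step, add the cuts at $z$, choose any $\rho\ge\rho_0$, and return to Step 1.
4. If $z$ gives neither, reduce $\rho$ and return to Step 1.

As in [3], the restoration phase is an external method that generates points of $X$ along which $h$ tends to $\min_X h$. It returns once it has an acceptable point whose LP is consistent for a radius $\rho\ge\rho_0$.

This statement follows the text of [3, Section 3]; the flowchart in that report was not available to us. The rules for entering pairs in the filter, and the acceptability of the restored point, are the standard ones of [2, 5]. Remark 4.9 discusses variants.

Old cuts may be deleted after serious steps and null steps, subject to one condition.

**A4** Within any one iteration, cuts are deleted only finitely often.

We call iteration $k$ *h-type* if it adds its pair to the filter, and write $\mathcal H$ for the set of such $k$. If $h^{(k)}=0$, then (3.1) with $y=x^{(k)}$ shows that the LP is consistent and $\Delta l\ge0$, so $k\notin\mathcal H$. Thus $\tau$ does remain positive.

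Let $\eta^{(k)}$ and $\Delta l^{(k)}$ refer to the last LP of iteration $k$. By (3.4), a completed iteration satisfies

$$
f^{(k)}-f^{(k+1)}\ \ge\ \sigma_1\Delta l^{(k)}\ \ge\ \sigma_1\delta h^{(k)}\ \ge\ 0\qquad\text{if }k\notin\mathcal H. \tag{3.6}
$$

Every new centre is acceptable when it is chosen, so (3.2) gives

$$
h^{(k)}\le\max\left\{\beta h^{(i)},\ \frac{f^{(i)}-f^{(k)}}{\gamma}\right\}\qquad\text{if } i\in\mathcal H,\ k\ge i+2. \tag{3.7}
$$

## 4 Convergence analysis

We begin with the observation on which the proof depends.

**Lemma 4.1** *Every trial point gives a serious step or a null step. Hence $\rho\ge\rho_0$ at all times.*

**Proof.** Suppose that both inequalities in (3.5) fail. Failure of the second makes $z$ acceptable, by (3.3). Failure of the first says that $\Delta f>(1-\sigma_2)\Delta l$. If $\Delta l\ge\delta h^{(k)}$, then $\Delta l\ge0$ and so $\Delta f\ge\sigma_1\Delta l$. Thus (3.4) holds, and $z$ gives a serious step. □

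Exactly one of the following therefore occurs.

$\mathbb A$ A restoration phase fails to return a point.

$\mathbb B$ The algorithm stops in Step 1.

$\mathbb C$ Infinitely many iterations are completed.

$\mathbb D$ Some iteration contains infinitely many null steps.

Lemma 4.2 supplies the optimality test for all cases. Lemmas 4.3 and 4.4 provide its hypotheses in cases $\mathbb C$ and $\mathbb D$.

**Lemma 4.2** *Consider a sequence of LPs with radii at least $\rho_0$, whose centres $x_m$ converge to a feasible point $x^\infty$. These LPs are consistent for large $m$. If also $\limsup\Delta l_m\le0$, then $x^\infty$ solves (P).*

**Proof.** Let $y$ be any feasible point with $\|y-x^\infty\|<\rho_0$, for instance $x^\infty$ itself. For large $m$, (3.1) shows that the LP is consistent and that $f(x_m)-\Delta l_m\le f(y)$. If $\limsup\Delta l_m\le0$, this gives $f(x^\infty)\le f(y)$. So $x^\infty$ is a local minimizer of the convex problem (P), and hence a global one. □

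**Lemma 4.3** *In case $\mathbb C$, $h^{(k)}\to0$. If $\mathcal H$ is finite, then also $\Delta l^{(k)}\to0$.*

**Proof.** If $\mathcal H$ is finite, then the bounded sequence $f^{(k)}$ is eventually nonincreasing, and both claims follow from (3.6).

Let $\mathcal H$ be infinite. Put $\underline f=\liminf f^{(k)}$ and $\overline h=\limsup h^{(k)}$, which are finite. By (3.6), the objective does not increase between an index $k$ and the first index $i\ge k$ in $\mathcal H$. Hence $f^{(i)}\to\underline f$ along some subsequence of $\mathcal H$. Letting $k\to\infty$ in (3.7) gives

$$
\overline h\le\max\left\{\beta h^{(i)},\ \frac{f^{(i)}-\underline f}{\gamma}\right\}\qquad\forall i\in\mathcal H .
$$

Letting $i\to\infty$ along that subsequence gives $\overline h\le\beta\overline h$. Thus $\overline h=0$. □

**Lemma 4.4** *Let $\varphi\in\{f,c\}$, and for $j=1,2,\dots$ let $\ell_j$ be a cut of $\varphi$ at $z_j\in X$. If the numbers $v_j$ satisfy $v_j\ge\ell_i(z_j)$ for all $i<j$, then $\limsup\,(\varphi(z_j)-v_j)\le0$.*

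**Proof.** The subgradients of a finite convex function are bounded on compact sets [12, Theorem 24.7]. So $\varphi$ and its cuts have a common Lipschitz constant $L>0$ on $X$. Since $\ell_i(z_i)=\varphi(z_i)$,

$$
\varphi(z_j)-v_j\le\varphi(z_j)-\ell_i(z_j)\le2L\|z_j-z_i\|\qquad (i<j).
$$

For any $\epsilon>0$, the terms $z_j$ with $\varphi(z_j)-v_j\ge\epsilon$ are thus at least $\epsilon/(2L)$ apart. As $X$ is bounded, there are only finitely many of them. □

**Theorem 4.5** *Let **A1** to **A4** hold. Then the algorithm of Section 3.4 has one of the following outcomes.*

- *In case $\mathbb A$, (P) is infeasible.*
- *In case $\mathbb B$, the last centre solves (P).*
- *In case $\mathbb C$, all but finitely many iterations end in a serious step. Let $\mathcal S=\mathcal H$ if $\mathcal H$ is infinite, and let $\mathcal S$ consist of all iterations otherwise. Every accumulation point of $\{x^{(k)}\}_{k\in\mathcal S}$ solves (P).*
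- *In case $\mathbb D$, the last centre solves (P), and so does every accumulation point of the final sequence of null steps.*

*In cases $\mathbb C$ and $\mathbb D$ such accumulation points exist. All of these solutions are NSFJ points.*

**Proof.** By Lemma 4.1, every LP has radius at least $\rho_0$, as Lemma 4.2 requires.

*Case $\mathbb A$.* If (P) were feasible, then $h$ would tend to zero during restoration. Along a convergent subsequence, the points would eventually be acceptable by (3.3) and have consistent LPs by Lemma 4.2. The phase would then return.

*Case $\mathbb B$.* Apply Lemma 4.2 to a constant sequence.

*Case $\mathbb C$.* By Lemma 4.3, every accumulation point of the centres is feasible. Compactness and Lemma 4.2 then show that only finitely many iterations meet an inconsistent LP. If $\mathcal H$ is infinite, it follows that $\Delta l^{(k)}<\delta h^{(k)}\to0$ for large $k\in\mathcal H$. If $\mathcal H$ is finite, then $\Delta l^{(k)}\to0$ by Lemma 4.3. In both situations Lemma 4.2 applies to every convergent subsequence of $\{x^{(k)}\}_{k\in\mathcal S}$.

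*Case $\mathbb D$.* Let $k$ be the last iteration. Using **A4**, let $(\eta_j,z_j)$ be the LP solutions in this iteration after all deletions have ceased. Lemma 4.4, applied to $c$ with $v_j=0$ and to $f$ with $v_j=\eta_j$, gives

$$
h(z_j)\to0,\qquad\limsup\,(\Delta l_j-\Delta f_j)\le0 .
$$

The filter is fixed, so $z_j$ is acceptable for large $j$ by (3.3). As $z_j$ does not give a serious step, both inequalities in (3.4) must fail. Therefore

$$
0\le(1-\sigma_1)\,\delta h^{(k)}\le(1-\sigma_1)\,\Delta l_j<\Delta l_j-\Delta f_j .
$$

Since $\sigma_1<1$, we obtain $h^{(k)}=0$, $\Delta l_j\to0$ and $\Delta f_j\to0$. By Lemma 4.2, $x^{(k)}$ solves (P). Because $h(z_j)\to0$ and $f(z_j)\to f^{(k)}$, so does every accumulation point of $\{z_j\}$.

The final two assertions follow from the compactness of $X$ and from Lemma 2.1. □

This completes the proof of [3, Theorem 4.6]. In that report the internal steps of restoration also count as serious steps. This makes no difference in case $\mathbb C$, since we have shown that they are finite in number.

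The same lemmas give a result for the whole sequence of centres.

**Corollary 4.6** *In case $\mathbb C$, suppose that the cuts of $f$ at the points $x^{(k+1)}$, $k\in\mathcal H$, are never deleted. Then every accumulation point of $\{x^{(k)}\}$ solves (P).*

**Proof.** By Theorem 4.5 we may assume that $\mathcal H$ is infinite. For large $k\in\mathcal H$, the theorem places a solution within distance $\rho_0$ of $x^{(k)}$. So $\eta^{(k)}\le f^*$ by (3.1), where $f^*$ is the optimal value. Lemma 4.4, applied to the points $x^{(k+1)}$ and the values $\eta^{(k)}$ for these $k$, gives $\limsup_{k\in\mathcal H}f^{(k+1)}\le f^*$. The other iterations do not increase $f$, so $\limsup f^{(k)}\le f^*$. Finally, $h^{(k)}\to0$ by Lemma 4.3. □

The remaining remarks are not part of the proof. They explain the hypotheses.

**Remark 4.7** *Assumption **A4** cannot be omitted, even if only inactive cuts are deleted.*

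Take $X=[0,2]\times[0,1]$, $c\equiv-1$, $\rho_0=1$, the centre $(0,0)$, and

$$
f(u,v)=-u-v+3\max\{0,\ 4v-2u-1,\ 2u-3\}.
$$

Let the radius alternate between $1$ and $2$. The cut at the centre is $-u-v$, whose unique minimizers for these radii are $(1,1)$ and $(2,1)$. The cut taken at either point lies strictly below $-u-v$ at the other. If inactive cuts are deleted, the LP solutions therefore alternate between the two points. Both have $\Delta f\le0<\Delta l$, so all steps are null steps. Neither they nor the centre are NSFJ points, because $f$ is smaller at $(1,0)$ than at all three. Related limits on bundle compression in trust-region methods are discussed by Noll [11].

**Remark 4.8** *The extra hypothesis of Corollary 4.6 cannot be omitted.*

Take $X=[-1,1]$, $f(x)=\max\{0,-2x-1\}$, $c(x)=\max\{x,-\tfrac12\}$ and $\rho_0=1$. Start at $\epsilon\in(0,1)$ with an empty filter.

For $\rho=2$, the LP has the solution $(\eta,z)=(0,-1)$. This gives an h-type serious step, after which we delete the inactive constraint cut. For $\rho=1+\beta\epsilon$, the next LP has the solution $(0,\beta\epsilon)$. This point is acceptable and has $\Delta f=\Delta l=1$, so it also gives a serious step. We then delete the cuts taken at $-1$, both of which are inactive.

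The cycle now repeats with $\beta\epsilon$ in place of $\epsilon$. There are no null steps, so **A4** holds. The h-type centres tend to the solution $0$, but the centres also accumulate at $-1$, which is not an NSFJ point.

**Remark 4.9** *The proof allows other rules for updating the filter.*

It uses only (3.3), (3.7), and the fact that $\tau$ is positive and fixed during a run of null steps or a restoration phase. Further pairs with positive $h$, including the current pair, may thus be entered at the start of any iteration, provided that they count towards $\tau$.

The proofs in [3] also rely on (3.3), and some such property is needed. Suppose that $z$ were tested in addition against a current pair with $h^{(k)}=0$, with (3.5) unchanged. Take $X=[-1,1]^2$, $f=-u$, $c=\max\{v,v+2u/\gamma\}$, an empty filter, and the centre $(0,0)$ with constraint subgradient $(0,1)$. For every $\rho\le1$, the trial point $(\rho,0)$ fails the added test and both inequalities in (3.5). That variant would never leave its inner iteration.
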